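# A Short Proof for Edge-Disjoint Paths in Planar Graphs with Congestion 4

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chekuri, Khanna and Shepherd proved that the maximum edge-disjoint paths problem in undirected planar graphs has a constant factor approximation, relative to the multicommodity flow relaxation, if each edge may be used four times. We give a short and complete proof of their theorem. The algorithm is deterministic and routes at least $\mathrm{OPT}/480$ pairs with congestion 4, where $\mathrm{OPT}$ is the value of the relaxation.

The hardest step of the earlier proof selects demands on a ring subject to all its cut constraints. We observe that, when demands are drawn as points in the plane, each such cut is the union of two three-sided rectangles. A greedy independent set then makes the selection. The proof also needs no degree reduction, contours or 2-connectivity. Its only outside tools are linear programming, the max-flow min-cut theorem and the Okamura-Seymour theorem.

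**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Disjoint Paths, Planar Graphs, Congestion, Geometric Packing

## 1. INTRODUCTION

### 1.1 Disjoint Paths, Cuts, and Flows

Let $G=(V,E)$ be an undirected graph with positive integer edge capacities $c$, and let $s_1t_1,\dots,s_kt_k$ be pairs of nodes. To *route* a pair is to choose a path between its two nodes. A routing has *congestion* $\gamma$ if each edge $e$ lies on at most $\gamma c(e)$ of the chosen paths.

If all the pairs can be routed with congestion 1, then they can be routed fractionally. This in turn implies the *cut condition*: no cut separates more pairs than its capacity. Both converses fail in general. An important special case is the *Okamura-Seymour (OS) instance*, where $G$ is planar and all the pairs lie on one face. There the cut condition guarantees a routing with congestion 2 [12].

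### 1.2 The Maximization Problem

The maximum edge-disjoint paths problem (MEDP) asks to route as many pairs as possible. Let $\mathrm{OPT}$ be the value of its flow relaxation, recalled in Section 2. With congestion 1, the integral optimum can be smaller than $\mathrm{OPT}$ by a factor $\Omega(\sqrt{|V|})$, even in planar graphs [10]. For planar graphs, Chekuri, Khanna and Shepherd first reduced this gap to a logarithm with congestion 2 [4], and then to a constant with congestion 4 [5]. We reprove the latter result.

**THEOREM 1.1.** *There is a deterministic polynomial time algorithm that, given an undirected planar graph with integer edge capacities and a list of node pairs, routes at least $\mathrm{OPT}/480$ of the pairs with congestion 4.*

With an unspecified constant, this is the main theorem of [5]. The contribution here is the proof. Séguin-Charbonneau and Shepherd [14] later lowered the congestion to 2 using a more refined clustering, and we do not reprove that stronger statement.

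### 1.3 Outline

**The Earlier Proof:** The overall plan is due to [5]. One finds a piece of the graph that is cheap to cut off, moves its terminals in clusters to one face, and selects pairs that satisfy the cut condition in the resulting OS instance.

In [5] the graph is first transformed to have bounded degree. The piece is enclosed by a tight contour and must be reduced to the 2-connected case. Pairs inside a single cluster are treated separately. The selection is made on a ring that is divided into blocks, which are merged, split, locked and killed while three kinds of augmentation are applied. As far as we know, no published proof of the theorem avoids this selection procedure.

**Outline of the New Proof:** Number the terminals around the face, and draw terminal $v$ as the point $(v,m(v))$, where $m(v)$ is the other terminal of its pair. The pairs that leave an interval $[l,r]$ correspond to the points in
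$$[l,r]\times(r,\infty)\qquad\text{and}\qquad[l,r]\times(-\infty,l).$$
Each of these rectangles can be sliced into three-sided rectangles of constant weight. So it suffices to select at most one pair from every light three-sided rectangle. The resulting conflict graph has an orientation in which every out-neighbourhood has constant weight, so a greedy algorithm finds a large independent set. This replaces the entire ring procedure.

Two smaller changes remove the other complications. First, we search for the piece by repeatedly trying to cluster its terminals, and each failure yields a smaller piece. This works for any degrees and needs no contours. Second, by parity, the cut condition may be violated by one at no cost. This absorbs the rounding error of the selection, even on bridges, so 2-connectivity is never needed.

**Other Related Work:** The clustering along a spanning tree comes from [3, 5], and our version is close to [7, Lemma 3.1]. The tools of Section 3.3 come from geometric packing and colouring. Ene, Har-Peled and Raichel [9] obtain a constant factor for packing points into three-sided rectangles with capacities, and we borrow the idea of passing to light ranges and a sparse conflict graph. Comparing a point with its nearest neighbours in a sweep is familiar from the colouring of bottomless rectangles [1]. The averaging step in the greedy algorithm is used in [2]. We have not seen these tools applied to OS instances. The correction of parities by a $T$-join is standard.

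For other graph classes, see [8] on general graphs, [7] on bounded treewidth and genus, and [11] on weighted pairs in outerplanar graphs. Planar flows whose paths do not cross are rounded in [6].

## 2. PRELIMINARIES

**Simplifying the Input:** At most $k$ units of flow use any edge. So we replace each edge $e$ by $\min(c(e),k)$ parallel edges of capacity one, which preserves planarity and $\mathrm{OPT}$. We fix a plane embedding. A *terminal* is one of the two ends of a pair. Different terminals may be located at the same node.

**The Flow Relaxation:** A *flow* $f$ assigns nonnegative values to paths joining the pairs, so that each edge carries at most 1 and pair $i$ receives a total $x_i\le1$. Its value is $|f|=\sum_i x_i$, and $\mathrm{OPT}$ is the largest possible value. Linear programming and path decomposition give an optimal flow on polynomially many paths in polynomial time.

Whenever a flow is under discussion, we discard its pairs with $x_i=0$. Both terminals of pair $i$ have *weight* $x_i$. We write $w(Z)$ for the weight of a set $Z$ of terminals, and $w(S)$ for the weight of the terminals located in a node set $S$. For a set $R$ of pairs, $x(R)=\sum_{i\in R}x_i$. The flow $f_S$ is the restriction of $f$ to the paths that lie entirely in $G[S]$.

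**Cuts and Faces:** For a graph $D$ and a node set $U$, let $\delta_D(U)$ be the set of edges with exactly one end in $U$. We omit the subscript when the graph is clear. For a multiset $H$ of node pairs, $\delta_H(U)$ is defined in the same way. A set $U$ is *central* if $D[U]$ and $D-U$ are both nonempty and connected. In a connected graph, every cut is a disjoint union of cuts of central sets.

**THEOREM 2.1** (Okamura and Seymour [12]; see [13, Chapter 74]). *Let $D$ be a plane multigraph and $H$ a multiset of node pairs, all on one face of $D$. If $|\delta_D(U)|-|\delta_H(U)|$ is even and nonnegative for every node set $U$, then $H$ can be routed on edge-disjoint paths. The paths can be found in polynomial time.*

## 3. THE APPROXIMATION ALGORITHM

Let $f$ be a flow in a connected graph $D$. A *clustering* of $f$ partitions its terminals into *clusters* of weight less than 4. It also gives each cluster $C$ a node $b_C$, called its *port*, and a connected subgraph $A_C$ of $D$, such that

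- $A_C$ contains $b_C$ and the locations of all terminals of $C$;
- each edge lies in $A_C$ for at most two clusters $C$.

The algorithm alternates between the following two lemmas.

**LEMMA 3.1.** *Given a nonzero flow $f$ in a connected plane graph $G$, we can find in polynomial time a node set $S$ with $G[S]$ connected, and a clustering of $f_S$ in $G[S]$, such that*

1. *the paths of $f$ that meet $S$ carry less than $3|f_S|$ in total;*
2. *all ports lie on one face of $G[S]$.*

**LEMMA 3.2.** *Given a flow $f$ in a connected plane graph $D$, and a clustering with all ports on one face, we can route at least $|f|/160$ of the pairs of $f$ in $D$ with congestion 4, in polynomial time.*

PROOF OF THEOREM 1.1. Start with an optimal flow. While some flow remains, apply Lemma 3.1 to a component that carries flow, and apply Lemma 3.2 to $f_S$ in $G[S]$. Then delete $S$ and all flow paths that meet it.

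A round routes at least $|f_S|/160$ pairs and deletes less than $3|f_S|$ flow. The sets $S$ of different rounds are disjoint, so no edge is used in two rounds and no pair is routed twice. After at most $|V|$ rounds all flow has been deleted, and at least $\mathrm{OPT}/480$ pairs have been routed. $\square$

### 3.1 Finding and Routing to a Face

Call a node set $U$ *short* if $w(U)>2|\delta(U)|$.

**LEMMA 3.3.** *Given a flow in a connected graph $D$ and a nonempty node set $B$, we can find in polynomial time either a clustering with all ports in $B$, or a short set disjoint from $B$.*

PROOF. Root a spanning tree at a node $r\in B$ and process it from the leaves up. Each node $v$ produces a *bundle*: a set of terminals of weight less than 2, with a subtree that contains $v$ and their locations.

To process $v$, start with the empty bundle on the tree $\{v\}$. Add to it, one at a time, each terminal at $v$ and each child's bundle together with the edge to that child. Whenever the weight reaches 2, set the current terminals and tree aside as a cluster, and restart with the empty bundle on $\{v\}$.

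The clusters set aside have weights in $[2,4)$. Let $T_1,\dots,T_g$ be their trees. Any terminals left in the bundle at $r$ form one more cluster, with port $r$ and with the bundle's tree as its subgraph. All these trees are edge-disjoint.

Now build a network from $D$, whose edges have capacity 1. Join a source to new nodes $z_1,\dots,z_g$ by arcs of capacity 1. Add arcs of infinite capacity from $z_j$ to every node of $T_j$, and from every node of $B$ to a sink.

If the maximum flow has value $g$, there are edge-disjoint paths $L_1,\dots,L_g$ in $D$, where $L_j$ runs from $T_j$ to $B$. Give cluster $j$ the subgraph $T_j\cup L_j$ and the last node of $L_j$ as its port. Each edge lies in at most one tree and at most one path, so this is a clustering.

Otherwise there is a cut of capacity less than $g$. Suppose its source side contains the nodes $U$ of $D$ and exactly $q$ of the $z_j$. Then $U$ avoids $B$ and contains $q$ of the trees. The capacity is $g-q+|\delta(U)|<g$, so $w(U)\ge2q>2|\delta(U)|$. $\square$

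PROOF OF LEMMA 3.1. We maintain a short set $S$ such that $G[S]$ is connected and $G-S$ is connected or empty. Initially $S=V$.

Let $B$ consist of the nodes of $S$ that have a neighbour outside $S$. If $S=V$, let $B$ be any single node instead. In both cases $B$ is nonempty and $(V\setminus S)\cup B$ induces a connected graph. Also, $B$ lies on one face of $G[S]$, because the connected graph $G-S$ is drawn within a single face.

Apply Lemma 3.3 to $G[S]$, $f_S$ and $B$. Suppose it returns a short set $U\subseteq S\setminus B$. No edge joins $U$ to $V\setminus S$, and $f_S\le f$, so $U$ is also short for $f$ in $G$. Both $w$ and $|\delta|$ add up over the components of $G[U]$, so we may replace $U$ by a short component.

Let $K$ be the component of $G-U$ that contains $(V\setminus S)\cup B$, and put $S'=V\setminus V(K)$. Then
$$U\subseteq S'\subseteq S\setminus B\qquad\text{and}\qquad\delta(S')\subseteq\delta(U),$$
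so $S'$ is short and smaller than $S$. The graph $G-S'=K$ is connected. So is $G[S']$, since every other component of $G-U$ is adjacent to $U$. Replace $S$ by $S'$ and repeat.

Within $|V|$ steps Lemma 3.3 returns a clustering, which gives property 2. For property 1, note that a flow path not contained in $G[S]$ has at most as many ends in $S$ as it has edges in $\delta(S)$. Hence
$$2|\delta(S)|<w(S)\le2|f_S|+|\delta(S)|,$$
and so $|\delta(S)|<2|f_S|$. The paths that meet $S$ carry at most $|f_S|+|\delta(S)|<3|f_S|$. $\square$

### 3.2 Building and Routing the OS Instance

We first show that congestion 2 leaves one unit of slack in the cut condition.

**LEMMA 3.4.** *Let $D$ be a connected plane graph and $H$ a multiset of node pairs, all on one face. If $|\delta_H(U)|\le|\delta_D(U)|+1$ for every central set $U$, then $H$ can be routed with congestion 2 in polynomial time.*

PROOF. Join each pair by an arbitrary path, and let $J$ be the set of edges that lie on an odd number of these paths. Form $D'$ from $D$ by doubling every edge outside $J$. For every node set $U$,
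$$|\delta_{D'}(U)|\equiv|J\cap\delta_D(U)|\equiv|\delta_H(U)|\pmod 2.$$
For central $U$ we have $|\delta_{D'}(U)|\ge|\delta_H(U)|-1$, and parity improves this to $|\delta_{D'}(U)|\ge|\delta_H(U)|$.

Any other cut is a disjoint union of central cuts. If it separates a pair, then the path of that pair crosses one of these central cuts an odd number of times, so that cut also separates the pair. Summing over the central cuts gives the cut condition for every $U$. Now apply Theorem 2.1 to $D'$. $\square$

The pairs are chosen by the next theorem, which involves no graph and is proved in Section 3.3. For an interval $I$ in a linear order of the terminals, let $\partial I$ be the set of pairs with exactly one terminal in $I$.

**THEOREM 3.5.** *Let the terminals of pairs with weights $x_i\in(0,1]$ be linearly ordered. In polynomial time we can find a set $F$ of at least $\sum_i x_i/160$ pairs such that, for every interval $I$,*

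*(a) if $w(I)\le10$, then at most one pair of $F$ has a terminal in $I$;*

*(b) $|F\cap\partial I|<x(\partial I)/9+2$.*

PROOF OF LEMMA 3.2. List the ports in order of first appearance on a walk around the face. List the clusters in the order of their ports, and the terminals cluster by cluster, breaking ties arbitrarily. Let $F$ be given by Theorem 3.5. For each pair of $F$, put into $H$ the pair formed by the ports of its two terminals. We verify the hypothesis of Lemma 3.4.

Let $U$ be central. Four ports cannot alternate between $U$ and its complement along the list. Otherwise two node-disjoint paths would join interleaved nodes of one face, contradicting planarity. So, after complementing $U$ if necessary, the terminals whose ports lie in $U$ form an interval $I$, possibly empty. Then $|\delta_H(U)|=|F\cap\partial I|$.

Consider any pair in $\partial I$. Either $U$ separates its two terminals, or $U$ separates one of its terminals from that terminal's port. Pairs of the first kind send all their flow across $\delta(U)$, so they have total weight at most $|\delta(U)|$. A pair of the second kind has a terminal in a cluster $C$ for which $A_C$ contains an edge of $\delta(U)$. There are at most $2|\delta(U)|$ such clusters, each of weight less than 4. Therefore
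$$x(\partial I)\le9|\delta(U)|.$$
By (b), $|\delta_H(U)|<|\delta(U)|+2$. Both sides are integers, so Lemma 3.4 applies and routes $H$ with congestion 2.

Finally, take a pair of $F$ with terminals in clusters $C$ and $C'$, possibly equal. The subgraphs $A_C$ and $A_{C'}$, together with the pair's path from $b_C$ to $b_{C'}$, form a connected graph. Route the pair inside this graph. Each cluster is an interval of weight less than 4, so by (a) it serves at most one pair of $F$. Each edge lies in at most two subgraphs $A_C$ and on at most two paths between ports. The congestion is therefore at most 4. $\square$

### 3.3 Choosing the Demands

PROOF OF THEOREM 3.5. Number the terminals $1,2,\dots$ in the given order, and let $m(v)$ be the other terminal of the pair of $v$. A *strip* is a set of the form
$$\{v\in I:m(v)\ge\theta\}\qquad\text{or}\qquad\{v\in I:m(v)\le\theta\},$$
where $I$ is an interval and $\theta$ is an integer. A strip is *light* if its weight is at most 10.

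From each terminal $u$ we make four *scans*. A scan starts at $u$, moves either left or right, and uses one of the two tests $m(v)\ge m(u)$ and $m(v)\le m(u)$. It collects the terminals $v$ that pass its test, beginning with $u$. It stops at the end of the order, or just before the collected weight would exceed 10.

Pair $i$ *sees* pair $j$ if one of the eight scans from the terminals of $i$ collects a terminal of $j$. Every pair sees itself, and the pairs that it sees have total weight at most 80.

**CLAIM 3.6.** *If two pairs each have a terminal in the same light strip, then one of them sees the other.*

Indeed, let $u$ and $v$ be these terminals. By symmetry, suppose the strip is $Z=\{z\in I:m(z)\ge\theta\}$ and $m(u)\le m(v)$. Every terminal $z$ from $u$ to $v$ with $m(z)\ge m(u)$ belongs to $Z$, so these terminals weigh at most 10 in total. The scan from $u$ towards $v$ with the test $m(z)\ge m(u)$ therefore collects $v$. This proves the claim.

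We choose $F$ greedily. Let $R$ be the set of remaining pairs, initially all of them. For $i\in R$, let $N(i)$ be the set of pairs in $R$ that see $i$ or are seen by $i$. Then
$$\sum_{i\in R}x_i\,x(N(i))\;\le\;2\sum_{\substack{i,j\in R\\ i\text{ sees }j}}x_ix_j\;\le\;160\,x(R).$$
So some $i\in R$ has $x(N(i))\le160$. Add $i$ to $F$, delete $N(i)$ from $R$, and repeat until $R$ is empty. This gives $|F|\ge\sum_i x_i/160$, and no pair of $F$ sees another. By Claim 3.6, every light strip meets at most one pair of $F$.

Every interval is a strip, so (a) holds. For (b), let $I=[l,r]$. The pairs of $\partial I$ correspond one-to-one to the terminals in the two strips
$$Z^+=\{v\in I:m(v)>r\}\qquad\text{and}\qquad Z^-=\{v\in I:m(v)<l\}.$$
Slice each of them from left to right, ending a slice as soon as its weight reaches 9. No terminal weighs more than 1, so every slice is a light strip. A strip $Z$ yields at most $\lceil w(Z)/9\rceil$ slices. Hence
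$$|F\cap\partial I|\le\Big\lceil\frac{w(Z^+)}9\Big\rceil+\Big\lceil\frac{w(Z^-)}9\Big\rceil<\frac{x(\partial I)}9+2.\qquad\square$$

This completes the proof of Theorem 1.1.

## 4. CONCLUDING REMARKS

On a connected OS instance, the selection also handles nonnegative profits on the pairs. Given a flow, order the terminals around the face. Sample each pair $i$ independently with probability $x_i/160$, and keep a sampled pair if it sees no other sampled pair. By the union bound, pair $i$ is kept with probability at least $x_i/320$. No kept pair sees another, which is all that the proof of (b) uses. A central set $U$ corresponds to an interval $I$ with $x(\partial I)\le|\delta(U)|$, so Lemma 3.4 routes the kept pairs with congestion 2. The expected profit is at least $1/320$ of the profit of the flow.

This does not give a version of Theorem 1.1 with profits, because Lemma 3.1 bounds the amount of deleted flow and not its profit. We have not tried to optimize the constants.
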